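# When Should a Human Creator Pause against GenAI?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the content competition model of Esmaeili et al. (2024), a generative AI (GenAI) learns from a human creator's past contents, whose value as training data decays over time. The human can gain by pausing until the GenAI goes stale. We ask on which instances pausing raises her long-run utility. We first show that every time-sensitive instance has a critical cost surcharge above which pausing is necessary, and that this threshold can be computed to any accuracy. This answers the question for every instance that is not exactly at its threshold. We then show that the exception cannot be removed: **whether pausing is necessary is undecidable**. This holds with a fixed number of topics, a linear link function, discount factors $1/2$ and $1/4$, and learning curves that are affine apart from a single kink. Without the kink, it is still undecidable whether one fixed cyclic strategy is optimal. The proof uses the GenAI's choice of its best topic to compare two rates of forgetting.

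## 1 Introduction

A creator who publishes online also trains her competitor. Esmaeili, Lim, Bhawalkar, Feng, Wang and Xu [1] model this tension as a repeated competition. In each round a human picks a topic, a GenAI answers with the topic it currently handles best, and a user chooses between the two contents. The GenAI's quality on a topic grows with a discounted count of the human's past contents on it.

When topics are time-sensitive, the human can weaken the GenAI by producing nothing for a while. The approximation algorithm of [1] pauses half of the time, and their Theorem 3.4 gives an instance where working in more than a tenth of the rounds loses utility. On other instances, such as those with low costs and nearly flat learning curves, pausing only wastes rounds. This leads to our question.

> *Given the topics, the costs and the GenAI's learning curves, can we tell whether the human needs to pause?*

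The dynamics are deterministic, and the state is a list of geometric sums that forget the past exponentially fast. One might therefore expect an algorithm, if a slow one. We show that an algorithm exists away from a single critical cost level, and that none exists in general.

### 1.1 Our Contributions

**(1)** In Section 3 we add a common surcharge $\alpha$ to all costs. Pausing is necessary exactly when $\alpha$ exceeds a threshold $\alpha^*$. We prove that the gain from pausing grows at least polynomially above $\alpha^*$, and use this to compute $\alpha^*$ to any accuracy. This decides our question whenever $\alpha^*\neq0$.

**(2)** In Section 4 we prove our main result: the question is undecidable. The number of topics is a constant, and only two rational parameters vary with the input. The same construction shows that no algorithm can verify that a given cycle is optimal.

The hardness theorem of [1] concerns a finite horizon and a growing number of topics, and it assumes the randomized exponential time hypothesis. Ours concerns the long run and is unconditional. It is a statement about exact optimality and does not obstruct approximation. The main body gives statements and intuition, and the appendices give full proofs.

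### 1.2 Additional Related Work

Other models of competition between creators and GenAI appear in [2, 3]. The closest planning problems are blocking, recharging and rebounding bandits [4, 5, 6], the last of which also uses discounted counts. The related pinwheel scheduling problem was recently shown to be NP-hard [7] and then PSPACE-complete [8]. We know of no published undecidability result for any of these models.

Chatterjee et al. [9] show that the long-run value of an ergodic unobservable MDP can be approximated, while the exact problem is undecidable. There each action applies its own stochastic matrix. Here all actions apply the same diagonal contraction and differ only by a translation. Boker and Hefetz [10] prove that comparing discounted-sum automata is undecidable when the discount factor varies between transitions. They also show that it is decidable when each automaton has its own single integral factor. In our model every topic has one fixed factor, and no automaton constrains the actions. Simulating counters with two rates is an idea from hybrid systems [11].

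Section 3 draws on ergodic optimization. Bressaud and Quas [12] trade entropy against cycle length to show that cycles approximate the optimum of a fixed Lipschitz objective faster than any polynomial. Bochi and Zhang [13] use this to show that optimizers are typically periodic and stable. We follow the same outline, but prove a weaker rate whose constants are uniform and computable. See [14] for other computability questions in that area.

## 2 The Model and the Pausing Problem

**Basic Setup.** We use the time-sensitive model of [1]. There are $k$ topics, called *arms*. Arm $i$ has a mean $\mu_i$, a cost $c_i\in[0,1]$, a discount factor $\gamma_i\le\gamma<1$, and a positive decreasing *shrinkage function* $g_i$. In round $t$ the human takes an action $b_t\in[k]\cup\{\emptyset\}$, where $\emptyset$ is a *pause*. The discounted counts and the GenAI's *generative means* are
$$N_i(t)=\sum_{t'\le t}\gamma_i^{\,t+1-t'}\,\mathbb I(b_{t'}=i),\qquad \tilde\mu_i(t)=\mu_i-g_i(N_i(t-1)).$$
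A pause has utility $0$. Pulling arm $i$ has utility
$$\sigma\big(\mu_i,\ \max_j\tilde\mu_j(t)\big)-c_i,$$
where the *link function* $\sigma$ is the probability that the user prefers the human's content.

As in [1], each $g_i$ is $L_g$-Lipschitz on the reachable counts, and $\sigma$ is decreasing and $L_\sigma$-Lipschitz in its second argument. Algorithms are given $\gamma,L_g,L_\sigma$ and can evaluate utilities to any accuracy in polynomial time.

**Long-Run Values.** Let $\mathrm{OPT}(T)$ be the largest total utility over $T$ rounds. We regard a finite history as preceded by infinitely many pauses. Put $C=L_gL_\sigma/(1-\gamma)^2$.

**Lemma 2.1.** *If two histories agree in their last $r\ge0$ actions, the utilities of any common continuation differ by at most $C\gamma^r$. The limit $V=\lim_T\mathrm{OPT}(T)/T$ exists, and $|\mathrm{OPT}(T)-VT|\le C$. The same holds for pause-free strategies, whose limit we call $W$.*

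A *cycle* repeats a finite word $y$ forever. Its average utility is $\mathrm{val}(y)$, and it is *optimal* if $\mathrm{val}(y)=V$.

**Definition 2.2.** *Pausing is necessary* if $V>W$.

## 3 The Pausing Threshold

Add a surcharge $\alpha\in\mathbb R$ to every cost. Up to a constant per round, this is the same as paying the human $\alpha$ for each pause, and we use that convention. Let $V(\alpha)$ be the resulting value. The *gain from pausing* is $G(\alpha)=V(\alpha)-W$.

**Theorem 3.1.** *Every instance has a threshold $\alpha^*\in\mathbb R$ such that $G(\alpha)=0$ for $\alpha\le\alpha^*$ and*
$$G(\alpha^*+\epsilon)\ \ge\ \beta\,\epsilon^{1+1/\delta}\qquad(0<\epsilon\le1).$$
*The constants $\beta,\delta>0$ are computable from $k,\gamma,L_g,L_\sigma$. The threshold can be computed within any $\epsilon>0$, in time polynomial in $1/\epsilon$ when these four parameters are fixed.*

Pausing is necessary if and only if $\alpha^*<0$. Computing $\alpha^*$ to increasing accuracy therefore settles the question whenever $\alpha^*\ne0$.

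Approximating $G$ does not by itself locate $\alpha^*$. Extremely rare pauses might keep $G$ positive but undetectably small over a long interval. We exclude this using the next lemma. Let $V_n(\alpha)$ be the best value of a cycle of length at most $n$, and let $W_n$ be the best value of a pause-free one.

**Lemma 3.2.** *There are $B,\delta>0$, computable from $k,\gamma,L_g,L_\sigma$, such that for all $n$ and $\alpha$, both $V(\alpha)-V_n(\alpha)$ and $W-W_n$ are at most $Bn^{-1-\delta}$.*

A cycle of length at most $n$ that pauses at all does so with frequency at least $1/n$. The error in Lemma 3.2 is polynomially smaller than that frequency. So the thresholds for short cycles converge to $\alpha^*$ at a known rate.

## 4 The Undecidability of Pausing

**Theorem 4.1.** *There are an undecidable set $H$ of positive integers, a pause-free cycle $y$, and computable families of rational instances $\mathcal I_m$ and $\mathcal J_m$ such that:*

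*(a) In $\mathcal I_m$ all shrinkage functions are affine. The cycle $y$ is optimal if and only if $m\notin H$.*

*(b) In $\mathcal J_m$ one shrinkage function has two affine pieces and the rest are affine. We have $\mathrm{val}(y)=W$ for every $m$. Pausing is necessary if and only if $m\in H$.*

*Both families have a fixed number of arms, means $\mu_i=1$, discount factors in $\{\frac12,\frac14\}$, and link $\sigma(\mu,\mu')=(1+\mu-\mu')/2$. Only the intercepts of two shrinkage functions depend on $m$.*

**Corollary 4.2.** *It is undecidable whether $\alpha^*=0$. Moreover, let $F$ be any computable function to the positive integers. For some $m$, pausing is necessary in $\mathcal J_m$, yet it gains less than $1/F(m)$ and no cycle of length at most $F(m)$ beats $y$.*

The reduction has three ingredients.

**Comparing two rates.** An arm with discount $1/2$, last pulled $n_1$ rounds ago, has a count of order $2^{-n_1}$. An arm with discount $1/4$, last pulled $n_2$ rounds ago, has a count of order $4^{-n_2}$. When the GenAI picks the better of the two, it in effect compares $n_1$ with $2n_2$. This tests whether one event is midway between two others, and such tests suffice to check a counter machine.

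**A small prize.** A halting computation earns a prize that shrinks exponentially with its length. The prize is smaller than the penalty for any error in that computation, so only a correct computation is profitable.

**A clock.** The model allows any arm in any round, so incentives must supply all the structure. One arm acts as a clock. Its generative mean is usually the maximum, and it traces a parabola in the variable $2^{-t}$. Arms with discount $1/2$ trace lines in that variable. We make each line nearly tangent to the parabola, so that it matters at only one chosen moment.

## 5 Discussion, Conclusion, and Future Work

The cost level at which a creator should start pausing can be computed to any accuracy, but it cannot be compared exactly with her actual costs. Our hard instances are finely tuned, as Theorem 3.1 shows they must be. Their number of topics is a large constant, and the exponent in Theorem 3.1 is also large.

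We leave three questions open. Is the pausing problem decidable for a linear link and piecewise affine shrinkage functions when all topics share one discount factor? Is it decidable for two topics? Does every rational affine instance have an optimal cycle?

## Appendix A: Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** After $j$ rounds of the continuation, the counts differ by at most $\gamma^{r+j}/(1-\gamma)$. Multiply by $L_gL_\sigma$ and sum over $j$. Taking $r=0$ shows that $\mathrm{OPT}+C$ is subadditive and $\mathrm{OPT}-C$ is superadditive. Fekete's lemma gives the rest. The argument is unchanged if pauses are paid or forbidden. ∎

An *$(r,\ell)$-repeat* in a word is a pair of equal contiguous subwords of length $r$ whose ends are $\ell\ge1$ positions apart.

**Claim A.1.** *There are $\delta>0$ and $n_0$, computable from $k$ and $\gamma$, such that every action word of length $n\ge n_0$ has an $(r,\ell)$-repeat with $\gamma^r/\ell\le9n^{-1-\delta}$.*

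*Proof.* Choose positive integers $a$ and $K$ with $\gamma^a\le1/9$ and $K>2a\log_2(k+1)$. Put
$$\delta=2^{-K-1},\qquad N=\lfloor\log_3n\rfloor,\qquad j_0=\lfloor\delta N\rfloor,\qquad J=2^Kj_0\le N/2.$$
Take $n_0$ large enough that $j_0\ge1$ and $3^{N-J}\ge aJ$. For $0\le e<K$ and $2^ej_0\le j<2^{e+1}j_0$, set $r_j=a2^{e+1}j_0$. Set $r_J=r_{J-1}$. For $j<J$ we have $a(j+1)\le r_j\le aJ$, and $\sum_{j=j_0}^{J-1}1/r_j=K/(2a)$.

Let $p(w,r)$ be the number of distinct length-$r$ subwords of $w$. Start with any subword $w_{j_0}$ of length $3^{N-j_0}$. Given $w_j$ with $j<J$, there are two cases.

If the first and last thirds of $w_j$ share a subword of length $r_j$, we have a repeat with $\ell\ge3^{N-j-1}$. Then
$$\gamma^{r_j}/\ell\le3^{-N-j-1}\le3^{-N(1+\delta)}\le9n^{-1-\delta},$$
and we are done. Otherwise one of these thirds, which we call $w_{j+1}$, satisfies $p(w_{j+1},r_j)\le p(w_j,r_j)/2$.

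Suppose the second case always occurs, and put $\phi_j=\log_2p(w_j,r_j)/r_j$. Since $p(w,2r)\le p(w,r)^2$, we have $\phi_{j+1}\le\phi_j-1/r_j$. Hence $\phi_J\le\log_2(k+1)-K/(2a)<0$. This is impossible because $|w_J|\ge r_J$. ∎

**Proof of Lemma 3.2.** Fix $\alpha$, $n$ and $\epsilon>0$. The sequence $\mathrm{OPT}(T)-VT$ is bounded. Choosing a large $T$ at which it is close to its limit superior, we get
$$\mathrm{OPT}(T)-\mathrm{OPT}(T-\ell)\ge V\ell-\epsilon\qquad(1\le\ell\le n).$$
Take an optimal word of length $T$ and an $(r,\ell)$-repeat in it with $\ell\le n$. Write the word as $xyz$, where the two occurrences end at the ends of $x$ and $xy$. The histories $x$ and $xy$ agree in their last $r$ actions. By induction so do all $xy^j$, and hence so does $\cdots yyy$. Writing $u$ for total utility and applying Lemma 2.1 twice,
$$V\ell-\epsilon\le u(xyz)-u(xz)\le\ell\,\mathrm{val}(y)+2C\gamma^r.$$
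For $n\ge n_0$, Claim A.1 and $\epsilon\to0$ give $V-V_n\le18Cn^{-1-\delta}$. For $n<n_0$, a $(0,1)$-repeat gives $V-V_n\le2C$. The pause-free case is identical. ∎

**Proof of Theorem 3.1.** The function $G$ is nonnegative, nondecreasing and continuous. The value of a cycle is affine in $\alpha$, with slope equal to its pause frequency. So there is a largest $\alpha_n$ with $V_n(\alpha_n)=W_n$, and
$$V_n(\alpha)-W_n\ge(\alpha-\alpha_n)/n\quad\text{for all }\alpha.\tag{1}$$
By Lemma 3.2,
$$V_{2n}(\alpha_n)-W_{2n}\le V(\alpha_n)-V_n(\alpha_n)\le Bn^{-1-\delta}.$$
Applying (1) with $2n$ gives $\alpha_{2n}\ge\alpha_n-2Bn^{-\delta}$. Hence $\alpha_{2^jn}\ge\alpha_n-B'n^{-\delta}$ for all $j$, where $B'=2B/(1-2^{-\delta})$. Letting $j\to\infty$ shows that $G(\alpha_n-B'n^{-\delta})=0$.

In the other direction, (1) and Lemma 3.2 give $G(\alpha)\ge(\alpha-\alpha_n-Bn^{-\delta})/n$. Thus $G$ has a largest zero $\alpha^*$, and
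$$|\alpha^*-\alpha_n|\le B'n^{-\delta},\qquad G(\alpha^*+\epsilon)\ge(\epsilon-2B'n^{-\delta})/n.$$
Taking $n=\lceil(4B'/\epsilon)^{1/\delta}\rceil$ proves the growth bound. Also $|\alpha^*|\le1+B'$, because $\alpha_1=W_1\in[-1,1]$.

For the algorithm, let $\epsilon'=\beta\epsilon^{1+1/\delta}/3$. Remembering only the last $r$ actions changes each round's utility by at most $C\gamma^r$. It turns $V(\alpha)$ and $W$ into maximum cycle means in graphs with at most $(k+1)^r$ nodes, which are computable in polynomial time [15]. So $r=O(\log(1/\epsilon'))$ suffices to estimate $G(\alpha)$ within $\epsilon'$. Scan a grid of spacing $\epsilon$ upward from $-1-B'$. The first point whose estimate exceeds $\epsilon'$ lies in $(\alpha^*,\alpha^*+2\epsilon]$. ∎

## Appendix B: Proofs for Section 4

We encode a counter machine in a graph (B.1), the graph in a selection game (B.2), and the game in a content instance (B.3 and B.4). Pauses are treated last (B.5).

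### B.1 Marked Graphs

A *marked graph* is a finite directed graph on a set $Q$ of states, with loops allowed. It has three special states, with edges halt→idle, idle→idle and idle→start. No other edge enters idle or start, and no other edge leaves idle or halt. A *run* is a walk from start to its first visit to halt.

The other states may carry marks. There are finitely many *channels*, each with its own marks $\mathsf a,\mathsf b,\mathsf c,\mathsf d$, and there are two further marks $\mathsf e,\mathsf f$. We require the following of every run.

- The marks of each channel occur at distinct times and form complete successive quadruples $\mathsf{abcd}$. Each $\mathsf b$ comes one step after its $\mathsf a$.
- The marks $\mathsf e$ and $\mathsf f$ occur once each, with $\mathsf e$ strictly earlier.

A run is *$m$-valid* if each $\mathsf c$ is exactly midway between its $\mathsf b$ and its $\mathsf d$, and $\mathsf f$ comes $m$ steps after $\mathsf e$.

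**Lemma B.1.** *For some marked graph, the set $H=\{m:\text{an $m$-valid run exists}\}$ is undecidable.*

*Proof.* There is a fixed two-counter machine for which halting from the counter values $(x,0)$ is undecidable [16]. Each step changes at most one counter, by $\pm1$. The step depends only on the control state and on which counters are zero.

A run will consist of start, blocks $0,1,\dots,2J$, and halt. Block $i$ spends $\ell_i\ge0$ steps at a looping state and then passes through three non-looping states. We force $\ell_0=\ell_2=0$. Let $\tau_i$ be the time of the middle one of the three states, so that $\tau_i-\tau_{i-1}=\ell_i+3$. The pair $(\ell_{2j-1},\ell_{2j})$ represents the counters of configuration $j$, in reverse order when $j$ is even.

The states of the graph remember the control state, $j\bmod6$, which recent loops were skipped, and the latest updates. After the loop of block $2j$ they therefore determine the next control state. They also determine the updates $\Delta$ to $\ell_{2j}$ and $\Delta'$ to $\ell_{2j-1}$. Block $2j$ leads to halt exactly when configuration $j$ has the halting control state.

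For each other configuration $j$, place two quadruples, with $(\mathsf b,\mathsf c,\mathsf d)$ at the times
$$(\tau_{2j-1},\ \tau_{2j},\ \tau_{2j+1}-\Delta)\quad\text{and}\quad(\tau_{2j-2},\ \tau_{2j},\ \tau_{2j+2}-\Delta-\Delta').$$
They use two channels reserved for the residue $j\bmod3$, so quadruples on one channel never overlap. Every mark falls on a non-looping state and depends only on information already remembered.

The midpoint conditions say that $\ell_{2j+1}=\ell_{2j}+\Delta$ and $\ell_{2j+2}=\ell_{2j-1}+\Delta'$. Place $\mathsf e$ at $\tau_0$ and $\mathsf f$ at $\tau_1$. Then an $(x+3)$-valid run exists if and only if the machine halts from $(x,0)$. ∎

Fix this graph. Let $P$ be a large multiple of $4$, and put
$$\rho=2^{-P},\qquad\eta=\rho^{1/2},\qquad\nu=\rho^{1/4},\qquad\xi=\eta\rho^4,\qquad\kappa=1/(1-\rho^2).$$
Asymptotic notation refers to $P\to\infty$, with constants that depend only on the graph. One sufficiently large $P$ will work for all $m$.

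### B.2 A Selection Game

The game has items of three kinds: *registers*, *probes* and *fillers*. They are partitioned into groups. In each step the player chooses one item from every group. The registers are numbered $1,\dots,R$. For a register $i$ and a probe $j$, define
$$Y_i=\sum_{d\ge0}\rho^{2d}\,\mathbb I(i\text{ was chosen }d\text{ steps ago}),\qquad X_j=\sum_{d\ge0}\rho^{d}\,\mathbb I(j\text{ was chosen }d\text{ steps ago}).$$
Each probe $j$ has a target register $i$, written $j\to i$, and a parameter $\theta_j\in[-2,2]$. Its *alarm* is
$$A_j=\lambda_i(X_j-1)+\eta(\theta_j-Y_i),\qquad\text{where }\lambda_i=2\cdot4^i.$$
A probe that is not currently chosen has $X_j\le2\rho$, so its alarm is negative. One probe is the *prize probe*. With $A^+=\max(A,0)$, the *penalty* of a step is
$$\sum_i\max_{j\to i}A_j^+\ -\ \xi\,\mathbb I(\text{the prize probe is chosen}).$$
Fillers do not affect the penalty. We now list the groups.

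**States and checkers.** One group has a register for each $q\in Q$. The chosen one is the current state. A *checker* is a probe of one of two types.

- "$i$ now" has target $i$ and $\theta=1/2$.
- "Edge $(q,q')$" has target $q$ and $\theta=\mathbb I(q=q')+\rho^2/2$.

A checker *holds* if $Y_i\ge\theta_j$. The first type holds exactly when $i$ is chosen. If the current state is $q'$, the second type holds exactly when the previous state was $q$. Whenever a group lists a checker, it contains three private copies of it.

Since $Y_i$ is within $2\rho^4$ of $\{0,\rho^2,1,1+\rho^2\}$, every checker has $|Y_i-\theta_j|\ge\rho^2/4$. So a chosen checker that fails has alarm at least $\eta\rho^2/4$. One that holds, and was not chosen in the previous two steps, has alarm at most $2\lambda_i\rho^3-\eta\rho^2/4<0$.

**Transitions and the gate.** For each $q'\in Q$, one group lists "$q$ now" for all $q\ne q'$, and "edge $(q,q')$" for all edges into $q'$. The *gate* group lists "$q$ now" for all $q\ne\text{halt}$, and a filler $f_1$.

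**Rules.** A *rule* consists of sets $S,S'\subseteq Q$ and an alarm. It adds three groups:

1. a new *rule register* and a new *twin* register;
2. the checkers "twin now" and "$q$ now" for $q\in S'$;
3. a *rule probe* that targets the rule register, and the checkers "$q$ now" for $q\notin S$.

In the table below, $X,Y,\lambda$ refer to the rule's own probe and register. The quantities $\bar X=\frac1{1-\rho}-X$ and $\bar Y=\kappa-Y$ are the same sums taken over the steps where the item was *not* chosen. A mark stands for the set of states that carry it. The first two rules are included once per channel.

| Rule | $S$ | $S'$ | Alarm |
|---|---|---|---|
| Late | $\mathsf a\cup\mathsf d$ | $\mathsf a\cup\mathsf c$ | $\lambda(X-1)-\eta Y$ |
| Early | $Q\setminus\mathsf b$ | $Q\setminus(\mathsf c\cup\mathsf d)$ | $\eta(\bar Y-1)-\lambda\bar X$ |
| Long | $\mathsf f$ | $\mathsf e$ | $\lambda(X-1)+\eta(\rho^{2m}/2-Y)$ |
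| Short | $\mathsf f$ | $Q\setminus\mathsf e$ | $\lambda(X-1)+\eta(\bar Y-2\rho^{2m})$ |
| Prize | halt | start, halt | $\lambda(X-1)+\eta(1-Y)+\xi$ |

Each alarm has the required form with $|\theta|\le2$. The probe of the last rule is the prize probe. That rule's *net term* in the penalty is $0$ if its probe is not chosen, and otherwise equals
$$\max\{-\xi,\ \lambda(X-1)+\eta(1-Y)\}.\tag{2}$$

Call a step *consistent* if all chosen checkers hold. Over consecutive consistent steps the states form a walk. In a consistent step:

- each rule probe is chosen *whenever* the state is in $S$;
- each rule register is chosen *only if* the state is in $S'$;
- $f_1$ is chosen if the state is halt.

For a quadruple, let $n_1$ be the time from $\mathsf b$ to $\mathsf d$, and $n_2$ the time from $\mathsf c$ to $\mathsf d$. The midpoint condition is $n_1=2n_2$.

**Lemma B.2.** *Consider a finite play that starts from the empty history. If $m\notin H$, or if $f_1$ is never chosen, its total penalty is at least $-\xi$.*

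*Proof.* An inconsistent step has penalty at least $\eta\rho^2/4-\xi\ge\xi$. So it suffices to show that each maximal segment of consistent steps has total penalty at least $-\xi$.

Only (2) can be negative, and only when the prize register is chosen. This requires the state start or halt, and these two states alternate along a walk. Their first occurrence in the segment contributes at least $-\xi$. Consider a later occurrence, $\ell$ steps after the previous one, at which the prize probe is chosen. There $Y-1\le2\rho^{2\ell}$.

If the state is start, the prize probe was also chosen at the preceding halt. So $X-1\ge\rho^\ell$, and (2) is nonnegative.

If the state is halt, (2) is at least $-2\eta\rho^{2\ell}$. Here $f_1$ is chosen, so $m\notin H$ and the run just completed is not $m$-valid. Let $n_3$ be its time from $\mathsf e$ to $\mathsf f$. One of four cases occurs.

- *Some quadruple has $n_1<2n_2$.* At its $\mathsf d$, Late has $X-1\ge\rho^{n_1+1}$ and $Y\le2\rho^{2n_2}$. The alarm is at least $\rho^{n_1+1}$.
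- *Some quadruple has $n_1>2n_2$.* At its $\mathsf d$, Early has $\bar Y-1\ge\rho^{2n_2}$ and $\bar X\le2\rho^{n_1}$. The alarm is at least $\eta\rho^{2n_2}/2$.
- *$n_3>m$.* At $\mathsf f$, Long has $Y\le2\rho^{2n_3}$. The alarm is at least $\eta\rho^{2m}/4$.
- *$n_3<m$.* At $\mathsf f$, Short has $\bar Y\ge\rho^{2n_3}$. The alarm is at least $\eta\rho^{2n_3}/2$.

Since $n_1,n_2,n_3<\ell$, in every case the run contains an alarm of at least $\eta\rho^{2\ell-2}/4\ge2\eta\rho^{2\ell}$. This pays for the prize. Distinct runs are disjoint, so no alarm is used twice. ∎

The *honest play* of a two-sided periodic walk follows that walk. It chooses each rule probe exactly on $S$, each rule register exactly on $S'$, and $f_1$ exactly at halt. Wherever it needs a checker, it takes one that holds, using copy $n\bmod3$ in step $n$.

**Lemma B.3.** *The honest play of the constant idle walk has penalty $0$. If $m\in H$, some periodic honest play has negative penalty per period.*

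*Proof.* All checker alarms in an honest play are negative. On the idle walk the only chosen rule probes are those of Early, where $\bar Y=0$. This proves the first statement.

For the second, repeat an $m$-valid run of length $\ell$ followed by $K$ idle steps, with $K$ large. We check each rule at the steps where its probe is chosen.

- *Late.* At $\mathsf a$, we have $X-1\le2\rho$ and $Y\ge1$. At $\mathsf d$, we have $X-1\le2\rho^{2n_2+1}$ and $Y\ge\rho^{2n_2}$. Both alarms are negative because $\rho=o(\eta)$.
- *Early.* Away from $\mathsf c$ and $\mathsf d$, we have $\bar Y<1$. At $\mathsf c$ and at $\mathsf d$, we have $\bar Y-1\le2\rho^{2n_2}$ and $\bar X\ge\rho^{2n_2}$. The alarm is always negative.
- *Long and Short.* At $\mathsf f$, both have $X-1\le2\rho^K$. Long has $Y\ge\rho^{2m}$, and Short has $\bar Y\le\kappa\rho^{2m}$. Both alarms are negative for large $K$.
- *Prize.* At halt, (2) is at most $\max\{-\xi,\ 2\lambda\rho^K-\eta\rho^{2\ell}\}$, which is negative for large $K$. ∎

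### B.3 The Instance $\mathcal I_m$

**Loss form.** Put $x_a(t)=N_a(t)/\gamma_a$, so that a pull in round $t$ contributes $1$ to $x_a(t)$. We describe an instance by a constant $\Omega$ and, for each arm $a$, a *price* $\pi_a$ and an increasing *level* function $h_a$. We write $h_a(t)$ for the level at $x_a(t)$, and put $M(t)=\max_ah_a(t)$. Pulling $a$ in round $t$ has *loss* $\pi_a+M(t-1)$, and pausing has loss $\Omega$.

To realize this in the model, take the linear link of Theorem 4.1 and
$$\mu_a=1,\qquad g_a(\gamma_ax)=\tfrac12-2\zeta h_a(x),\qquad c_a=\tfrac34-\zeta(\Omega-\pi_a).$$
For a small rational $\zeta>0$, all costs and reachable gaps lie in $(0,1)$. Every round then has utility $\zeta(\Omega-\text{loss})$, so the human minimizes average loss. Our levels and prices are bounded uniformly in $m$, so one $\zeta$ works for all $m$.

**Slots.** Let $D=P-R-1$. Arrange groups $\mathcal G_1,\dots,\mathcal G_D$ as follows. The gate is $\mathcal G_1$. The group $\mathcal G_2$ has two new fillers $f_2,f_2'$, and honest plays choose $f_2$ exactly when they choose $f_1$. The other groups of the game take consecutive indices starting at $P/4$. Every remaining group is a single new filler.

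**Arms.** Every item is an arm. Put $z_s=2^{P-s}$. The *read slot* of register $i$ is $p=P-i$, so that $\lambda_i=2z_p^2$. An item of $\mathcal G_s$ has the following parameters.

| Arm | Discount | Level $h(x)$ | Price |
|---|---|---|---|
| Filler | $1/4$ | $z_s^2x/2$ | $s\eta$ |
| Register with read slot $p$ | $1/4$ | $z_p^2+\eta4^{p-s}(x-\kappa)$ | $(s-\kappa)\eta$ |
| Probe $j$ whose target has read slot $p$ | $1/2$ | $2z_pz_sx-z_p^2+\eta\theta_j$ | $s\eta$ |

The price of the prize probe is reduced by $\xi$. All these prices are positive. For a register we have $s=P/4+O(1)$, so its slope $\eta4^{p-s}$ is $\Theta(1/\rho)$.

There is one more arm, the *clock*, with index $0$ and discount $1/4$. Its level and price are
$$h_0(x)=\frac{4^Px}{\kappa},\qquad\pi_0=\hat\pi-\frac43\cdot\frac{4^P}{\kappa},\qquad\text{where }\ \hat\pi=P\nu-\sum_{s=1}^Ds\eta-\sum_{i=1}^R\pi_i.$$
The last sum is over the registers. Note that $\hat\pi=P\nu-O(P^2\eta)$. Finally, set $\Omega=4^{P+1}$.

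**Surplus.** The *excess* in round $t$ is $E(t)=M(t)-h_0(t)\ge0$. The *charge* of round $t$ is $\hat\pi$ for the clock, $\pi_a$ for any other arm $a$, and $\Omega-M(t-1)$ for a pause. The *surplus* of the round is its charge plus $E(t)-\nu$.

Each clock pull contributes $\frac43\cdot4^P/\kappa$ to $\sum_th_0(t)$ over all time. Therefore
$$\text{total loss over $T$ rounds}=\nu T+\text{total surplus}+\text{a term bounded in }T.\tag{3}$$

### B.4 Pause-Free Strategies

A *frame* starts at a clock pull and lasts until just before the next one, or until the horizon. Its rounds are slots $0,1,2,\dots$. In slot $s$,
$$z_s^2/\kappa\le h_0\le\tfrac43z_s^2.\tag{4}$$
A frame is *short* or *long* if its length is below or above $P$. It is *regular* if it has length $P$ and does not directly follow a short frame. A regular frame is *clean* if each slot $1\le s\le D$ holds a member of $\mathcal G_s$ and each read slot holds its own register.

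A clean frame represents one step of the game. Its charges sum to
$$P\nu-\kappa\eta\cdot\#\{\text{chosen registers}\}-\xi\,\mathbb I(\text{the prize probe is chosen}).\tag{5}$$

Suppose a filler of $\mathcal G_s$ is pulled only in slot $s$. Then $x\le4^sx_0$ at all times, so its level never exceeds $h_0$. We use this fact here and in B.5.

**Lemma B.4.** *Implement a two-sided periodic play by clean frames. Then the surplus per period equals the penalty per period.*

*Proof.* In slot $s'$ the clock's level is exactly $z_{s'}^2$. Fillers never exceed it.

A register has negative level in any round where it is not pulled, because then $x\le1/3$. In its group's slot $s$ its level is $O(1/\rho)$, which is below $z_s^2=\Theta(\rho^{-3/2})$. In its read slot we have $x=\kappa+4^{s-p}Y_i$, so its level is $z_p^2+\eta Y_i$.

Now take a probe $j\to i$ in $\mathcal G_s$. In slot $p$ we have $x=2^{s-p}X_j$, so its level is $z_p^2+\eta Y_i+A_j$. In any other slot $s'$ we have $x\le2^{s-s'}(1+2\rho)$, and hence
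$$h_j-h_0\le-(z_{s'}-z_p)^2+4\rho z_pz_{s'}+2\eta<0.$$
The last inequality uses $(z_{s'}-z_p)^2\ge z_pz_{s'}/2\ge4$.

Thus the excess is $\eta Y_i+\max_{j\to i}A_j^+$ in the read slot of $i$, and is zero outside the read slots. Over a period, $Y_i$ sums to $\kappa$ times the number of steps in which $i$ is chosen. These terms cancel the register term in (5). ∎

**Lemma B.5.** *Consider a finite pause-free strategy in $\mathcal I_m$ that begins with the clock. If $m\notin H$, or if it never pulls $f_1$, its total surplus is at least $-1$.*

*Proof.* **Step 1: overdue pulls.** The *deadline* of a filler or probe in $\mathcal G_s$ is slot $s$. The deadline of a register is its read slot. By (4), a pull in a slot $s'$ after the deadline creates an excess of at least $1$:

- A filler has level at least $z_s^2/2$, while $h_0\le z_s^2/3$ and $z_s^2\ge16$.
- A register has level at least $z_p^2-O(\rho)$, while $h_0\le z_p^2/3$ and $z_p^2\ge4$.
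- A probe has level at least $3z_p^2-2\eta$ in slot $\max(s',p)$, provided the frame reaches that slot. There $h_0\le\frac43z_p^2$.

**Step 2: frames that are not regular.** A frame of length $\ell$ has surplus at least
$$(P-\ell)\nu-O(P^2\eta)+(\text{its total excess}).$$
In a long frame every slot from $P$ on has excess at least $1$, so the surplus is at least $1/2$. Combine each short frame with its successor if that successor has length $P$. The resulting unit has surplus at least $\nu-O(P^2\eta)\ge\nu/2$.

**Step 3: regular frames that are not clean.** We show that such a frame has surplus at least $\eta/5$. We may assume that every excess in it is below $1$, so no pull is overdue.

Then the last $R$ slots hold registers, and slot $P-1$ holds register $1$. Suppose a register is pulled in its read slot and also earlier among the last $R$ slots. In its read slot it has $x\ge1+4^{-R}$, which gives an excess of order $1/\rho$. So this does not happen, and by induction on $i$, slot $P-i$ holds register $i$.

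Regularity gives $h_0\le z_p^2+O(\rho^2)$ in each read slot $p$. The excess in the read slot of a register of $\mathcal G_s$ is therefore at least $\sum_{s'}\eta4^{s'-s}-O(\rho)$, where $s'\le D$ ranges over the other slots in which it is pulled. Assign each term of this sum to its slot $s'$.

Up to $O(\rho)$, the surplus is now at least a sum over the slots $1\le s'\le D$. Slot $s'$ contributes its price and assigned excess, minus $s'\eta$. If it holds an item of $\mathcal G_s$ and $d=s'-s$, this contribution is at least
$$\begin{cases}-d\eta-\xi&\text{for a filler or probe, where }d\le0,\\ \eta(4^d-d-\kappa)&\text{for a register.}\end{cases}$$
Both expressions are at least $-O(\rho)$ when $d=0$, and at least $\eta/4-O(\rho)$ when $d\ne0$. Some slot has $d\ne0$. So the surplus is at least $\eta/4-O(P\rho)\ge\eta/5$.

**Step 4: clean frames.** View a maximal stretch of clean frames as a play from the empty history. Pulls before the stretch can only raise the levels of registers and probes. So in the read slot $p$ of register $i$ in the $n$-th frame,
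$$h_i\ge z_p^2+\eta Y_i-O(\rho^{2n-1}),\qquad h_j\ge z_p^2+\eta Y_i+A_j\quad(j\to i).$$
The error term appears because the read pulls inside the stretch contribute $\kappa(1-\rho^{2n})$ rather than $\kappa$. Since the first frame is regular, we also have $h_0\le z_p^2+O(\rho^{2n})$.

Over the stretch, $Y_i$ sums to at least $\kappa$ times the number of steps in which $i$ is chosen, minus $O(\rho^2)$. By (5), the surplus of the stretch is at least its penalty minus $O(\rho)$. By Lemma B.2, this is at least $-O(\rho)$.

By Steps 2 and 3, every maximal stretch of non-clean frames has surplus at least $\eta/5$. Since $\rho=o(\eta)$, this covers the deficit of the clean stretch that follows it. Only an initial clean stretch is left uncovered. ∎

### B.5 Pauses and the Proof of Theorem 4.1

We obtain $\mathcal J_m$ from $\mathcal I_m$ by three changes.

1. Delete the arms $f_1$ and $f_2$.
2. Add an arm $\star$ with discount $1/4$, level $4\Omega(x-\frac12)$ and price $3\eta+z_1^2-\Omega$.
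3. Add $4^P(x-\kappa)^+$ to the clock's level. This is the single kink.

The level of $\star$ is at least $2\Omega$ in a round where it is pulled, and is negative otherwise. We still write $h_0$ for the original affine function and define the excess using it, so (3) remains valid.

**Lemma B.6.** *For every finite strategy $b$ in $\mathcal I_m$ or $\mathcal J_m$ that begins with the clock, there is a pause-free strategy $b'$ in $\mathcal I_m$ that begins with the clock and has no larger total surplus. If $b$ is a pause-free strategy in $\mathcal J_m$, then $b'$ never pulls $f_1$.*

*Proof.* Replace each consecutive triple (clock, $\star$, $\emptyset$) by (clock, $f_1$, $f_2$). Replace every other $\star$ or $\emptyset$ by the clock. This can only raise $h_0$, and the inserted fillers occupy their own slots. So the new excess satisfies $E'(t)\le E(t)$ for all $t$. Also $E'=0$ in slots $0$ and $1$, because every non-clock level of $\mathcal I_m$ is at most $\frac23z_1^2$.

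It remains to compare charge plus excess on the modified rounds. A pair $(\star,\emptyset)$ in rounds $t$ and $t+1$ has total
$$3\eta+z_1^2-h_0(t)+E(t+1).\tag{6}$$

- *The pair follows the clock.* The kink gives $E(t-1)\ge4^P(x_0(t-1)-\kappa)^+\ge h_0(t)-z_1^2$. So the triple has total at least $\hat\pi+3\eta+E(t+1)$. In $b'$ its total is $\hat\pi+3\eta+E'(t+1)$.
- *The pair does not follow the clock.* Then $h_0(t)\le z_1^2/3$. So (6) exceeds the new total $2\hat\pi+E'(t+1)$.
- *A pull of $\star$ is not followed by a pause.* Its total is at least $\Omega+z_1^2-h_0(t)$, which exceeds the new total $\hat\pi$.
- *A pause is not preceded by $\star$.* Then $M(t-1)\le2\cdot4^P$, so its charge exceeds $\hat\pi$.

For a strategy in $\mathcal I_m$, only the last case arises. ∎

**Proof of Theorem 4.1.** Let $y$ be the cycle of length $3P$ that implements the honest idle play. It does not depend on $m$, has no pauses, and avoids $f_1$ and $f_2$.

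Any periodic honest play can be carried out in $\mathcal J_m$ by replacing each pair $(f_1,f_2)$ with $(\star,\emptyset)$. In the periodic state $x_0\le\kappa$, so the kink is inactive, and $h_0=z_1^2$ in slot $1$. By (6), the surplus is unchanged.

Lemmas B.3 and B.4 and equation (3) now give two facts in both families. The cycle $y$ has average loss exactly $\nu$. If $m\in H$, some cycle has average loss below $\nu$.

For the lower bounds, prepend a clock pull to the strategy. By Lemma 2.1 this changes the total loss by a bounded amount. Lemmas B.5 and B.6 and equation (3) then give two more facts. If $m\notin H$, no strategy in either family has long-run average loss below $\nu$. For every $m$, no pause-free strategy in $\mathcal J_m$ does.

These four facts prove (a) and (b). The input $m$ appears only in the intercepts of the Long and Short probes. ∎

**Proof of Corollary 4.2.** A test for $\alpha^*=0$, combined with Theorem 3.1, would decide whether pausing is necessary. This contradicts Theorem 4.1.

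Now suppose that for every $m\in H$, either the gain in $\mathcal J_m$ is at least $1/F(m)$ or some cycle of length at most $F(m)$ beats $y$. Cycle values in $\mathcal J_m$ are rational and can be computed exactly. The gain can be estimated within $1/(3F(m))$, as in the proof of Theorem 3.1. Accept $m$ if a cycle of length at most $F(m)$ beats $y$, or if the estimate exceeds $1/(2F(m))$. This decides $H$, a contradiction. ∎
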